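# From Perfect Privacy to Nonlinear Principal Components via Convex Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**—A perturbation of the key attributes of a record is perfectly private if its output is independent of the confidential attribute. We ask how much mean-square distortion this requires for the worst confidential attribute with $m$ values, when the joint distribution is known but the perturbation reads only the keys. For every Euclidean key distribution with finite second moment, the answer is within a factor $O(\log m)$ of the largest variance of a 1-Lipschitz image of the keys in $\mathbb R^{m-1}$. The factor does not depend on the number of keys, and its order is optimal. The two quantities are equal if $m=2$. They are also equal for Gaussian keys, where both are the sum of the $m-1$ largest covariance eigenvalues. In these two cases we obtain the exact upper envelope of the normalized privacy-distortion functions.

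**Index Terms**—Perfect privacy, t-closeness, privacy-distortion function, PRAM, microaggregation, spread constant.

## 1 Introduction

Two kinds of attributes matter when a table of individual records is anonymized:

- *Key attributes*, such as height and weight, may be known to an intruder and are perturbed before publication. There may be a great many of them.
- *Confidential attributes*, such as a diagnosis, should not be inferable from the published keys. They often take only a few values.

Rebollo-Monedero, Forné and Domingo-Ferrer [1] measure privacy risk by the mutual information between the confidential attribute $W$ and a perturbed version $\hat X$ of the keys $X$. Their privacy-distortion function $\mathcal R(\mathcal D)$ is the least risk compatible with mean-square error (MSE) $\mathcal D$. For keys with covariance $\Sigma_X$, they prove the mutual-information upper bound (MIUB)

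$$\mathcal R(\mathcal D)\le \mathrm I(W;X)\left(1-\frac{\mathcal D}{\operatorname{tr}\Sigma_X}\right),\qquad 0\le\mathcal D\le\operatorname{tr}\Sigma_X. \tag{1}$$

This guarantees zero risk only when all the variance of the keys has been lost, which is indeed necessary in their scalar Gaussian experiment. Their motivating table, however, has several keys and a yes-or-no confidential attribute. What should replace $\operatorname{tr}\Sigma_X$ in (1) if $W$ takes at most $m$ values but may depend on $X$ in any way?

### 1.1 Contribution and Plan of this Paper

We answer this question for every key distribution with finite second moment, exactly for $m=2$ and within a factor $O(\log m)$ in general. The answer is the variance captured by $m-1$ nonlinear principal components, defined in Section 3. We show that the logarithm cannot be removed, prove a second bound that is linear in $m$, and solve the Gaussian case exactly.

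Section 2 reviews earlier work and Section 3 fixes notation. Section 4 formulates the problem, Section 5 states the results, and Section 6 illustrates them. Section 7 concludes. The main proofs are in the appendices.

## 2 Background and Motivation

Perfect privacy is t-closeness [2] with $t=0$. For finite alphabets, Calmon, Makhdoumi and Médard [3] determined when it allows any information to be released. Rassouli and Gündüz [4] expressed the least MSE for a given joint distribution as a linear program, and noted the variance as a general upper bound. These results do not say how large the optimum can be as the confidential attribute varies.

The same constraint is called demographic parity in algorithmic fairness. If the rule may read $W$, the optimum is a Wasserstein barycenter [5]. If it may not, and $W$ is binary, Divol and Gaucher [6] characterize the optimal scalar predictor by a transport problem. They build on Chzhen and Schreuder's use of the positive and negative parts of the difference between the two conditional distributions. Linear concept erasure [7] handles any finite alphabet, but guarantees only that $\hat X$ is uncorrelated with the indicators of $W$.

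We are not aware of an earlier characterization of the worst-case MSE for arbitrary key distributions. The geometric precedents of our methods are discussed in Section 4.2.

## 3 Mathematical Conventions and Preliminaries

Throughout, $X$ is a nonconstant random variable (r.v.) in $\mathbb R^n$ with $\mathrm E\|X\|^2<\infty$, and norms are Euclidean. For a random vector $Z$, write $\operatorname{Var}Z=\mathrm E\|Z-\mathrm EZ\|^2$. The eigenvalues of $\Sigma_X$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>n$. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$.

Define the *$k$-dimensional spread* of $X$ as

$$s_k=s_k(X)=\sup\{\operatorname{Var}F(X): F:\mathbb R^n\to\mathbb R^k\text{ is 1-Lipschitz}\}.$$

The case $k=1$ is the spread constant of Alon, Boppana and Spencer [8]. Restricting $F$ to linear maps gives principal component analysis, with value $\Lambda_k$. The sequence $s_k$ is nondecreasing, and

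$$\Lambda_k\le s_k\le\min\{ks_1,\operatorname{tr}\Sigma_X\}.$$

If $\Pr\{X\in A\}\ge p>0$, then

$$\mathrm E\operatorname{dist}(X,A)^2\le s_1/p. \tag{2}$$

Indeed, $\varphi=\operatorname{dist}(X,A)$ satisfies $(\mathrm E\varphi)^2\le(1-p)\,\mathrm E\varphi^2$ by the Cauchy-Schwarz inequality, so $p\,\mathrm E\varphi^2\le\operatorname{Var}\varphi\le s_1$.

## 4 Formulation of the Worst-Case Cost of Perfect Privacy

### 4.1 Problem Statement

As in [1], a *rule* is a conditional distribution $p_{\hat X|X}$ on $\mathbb R^n$. It may be designed with knowledge of $p_{WX}$, but $W$ and $\hat X$ are conditionally independent given $X$. On a finite alphabet, it is the transition matrix of the postrandomization method (PRAM). The function $\mathcal R(\mathcal D)$ is the infimum of $\mathrm I(W;\hat X)$ over rules with $\mathrm E\|X-\hat X\|^2\le\mathcal D$.

Define

$$\mathcal D_0(W,X)=\inf_{p_{\hat X|X}:\ \mathrm I(W;\hat X)=0}\mathrm E\|X-\hat X\|^2,\qquad \mathcal D_m^*=\sup_W\mathcal D_0(W,X).$$

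The supremum is over all r.v.'s $W$ in $\{1,\dots,m\}$ jointly distributed with $X$. Our problem is to determine $\mathcal D_m^*$ from the distribution of $X$.

From now on, $k=m-1\ge1$. Let $f(x)\in\mathbb R^k$ have entries $p(w|x)-p(w)$ for $w=1,\dots,k$. Then $\mathrm Ef(X)=0$, and a rule is perfectly private if and only if

$$\mathrm E[f(X)\mid\hat X]=0. \tag{3}$$

### 4.2 Connections with Metric Geometry

Condition (3) asks us to split a distribution into pieces while preserving $k$ expectations. Geometers call this localization.

For $k=1$, Klartag [9] obtains the pieces from optimal transport, together with a 1-Lipschitz function that is an isometry on each piece. Our upper bound for binary attributes is a discrete version of his argument. A similar decomposition for $k>1$ would give $\mathcal D_m^*\le s_k$. Klartag conjectured such an extension, and Ciosmak [10] disproved it. Theorems 1 and 2 show that the inequality survives with a logarithmic loss, and no smaller one.

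Our Gaussian construction adapts the bisection arguments of Lovász and Simonovits [11] and of Gromov's waist theorem [12], [13]. These rely on log-concavity, so arbitrary distributions require a different method.

The closest analogue of Theorem 1 is Naor's average John theorem [14]. It also turns a polynomial comparison with Euclidean space into a logarithmic loss, for embeddings of normed spaces. The example in Theorem 2 uses the quotients of the cube by codes studied by Khot and Naor [15].

## 5 Theoretical Analysis

### 5.1 Arbitrary Key Distributions

**Theorem 1:** For every $X$ with finite second moment and every $m\ge2$,

$$s_{m-1}\le\mathcal D_m^*\le15\,(2+\ln m)\,s_{m-1}.$$

Moreover, $\mathcal D_2^*=s_1$.

The lower bound and the binary case are proved in Appendix A, and the upper bound in Appendix B. No independence among the keys, tail condition or regularity of $p(w|x)$ is assumed. In particular, $X$ may have the empirical distribution of a table.

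The next theorem, proved in Appendix C, shows that the logarithm is necessary.

**Theorem 2:** For every $m=2^r$ with integer $r\ge1$, there is a finite-valued $X$, in a dimension depending on $m$, with $\mathcal D_m^*\ge\frac r{256}\,s_{m-1}$.

A second upper bound, also proved in Appendix B, compares $m$ values with two.

**Theorem 3:** For every $X$ with finite second moment and every $m\ge2$,

$$\mathcal D_m^*\le4(m-1)\,s_1=4(m-1)\,\mathcal D_2^*.$$

When $X$ is finite-valued, the bounds $15(2+\ln m)s_{m-1}$ and $4(m-1)s_1$ are met by a PRAM matrix on the original alphabet, found by linear programming.

### 5.2 Gaussian and Log-Concave Keys

**Theorem 4:** If $X$ is Gaussian with positive definite covariance, then

$$\mathcal D_m^*=s_{m-1}=\Lambda_{m-1}.$$

If also $m\le n$, then for every $W$ with at most $m$ values and every integer $j\ge0$, there is a perfectly private deterministic quantizer with $2^j$ equiprobable convex cells and MSE at most $\Lambda_{m-1}+e^{-j/(16n)}\operatorname{tr}\Sigma_X$.

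The proof is in Appendix D. Taking $\Sigma_X=I$ and $m\le n+1$ shows that Theorem 3 is optimal up to the factor 4.

The Kannan-Lovász-Simonovits inequality states that $\operatorname{Var}\varphi(X)\le C_0\lambda_1\,\mathrm E\|\nabla\varphi(X)\|^2$ for every log-concave $X$ and Lipschitz $\varphi$, with a universal constant $C_0$. Proofs appear in the recent preprints [16], [17]. Only the following corollary depends on them.

**Corollary 5:** If $X$ has a log-concave density, then $\Lambda_{m-1}\le\mathcal D_m^*\le(1+4C_0)\Lambda_{m-1}$.

*Proof:* The lower bound follows from Theorem 1. For the upper bound, replace the first $k$ principal components by their means, at cost $\Lambda_k$. The remaining components, if any, form a log-concave vector $X'$ with $s_1(X')\le C_0\lambda_{k+1}$. Apply Theorem 3 to $X'$, and use $k\lambda_{k+1}\le\Lambda_k$. ■

### 5.3 Sharp Mutual-Information Upper Bound

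**Corollary 6:** For every $\mathcal D\ge0$,

$$\left(1-\frac{\mathcal D}{s_{m-1}}\right)_+\le\ \sup_W\frac{\mathcal R(\mathcal D)}{\mathrm I(W;X)}\ \le\left(1-\frac{\mathcal D}{\mathcal D_m^*}\right)_+,$$

where $W$ ranges over r.v.'s with at most $m$ values and $\mathrm I(W;X)>0$. The two bounds coincide if $m=2$, or if $X$ is Gaussian as in Theorem 4.

*Proof:* The function $\mathcal R$ is convex [1, Theorem 1], is at most $\mathrm I(W;X)$ at zero, and vanishes beyond $\mathcal D_m^*$. This gives the upper bound. The lower bound is proved in Section A.1. ■

## 6 Examples

*Many Gaussian keys.* For 1000 independent standard Gaussian keys, (1) guarantees perfect privacy at MSE 1000. By Theorem 4, any MSE above 1 suffices for every binary attribute.

*Equal covariance, different cost.* Let $n$ be even and let $X$ be uniform on the points $\pm\sqrt n\,e_i$, so that again $\Sigma_X=I$. The function equal to $(-1)^i\sqrt{n/2}$ at $\pm\sqrt n\,e_i$ is 1-Lipschitz and extends to $\mathbb R^n$. Hence $\mathcal D_2^*\ge n/2$, and no formula in the covariance alone can answer our question.

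*The price of reading only the keys.* The restriction to rules $p_{\hat X|X}$ is made in [1] for simplicity. For standard Gaussian keys, a rule that reads $W$ can transport each $p_{X|W=w}$ onto $p_X$. By Talagrand's inequality [18], this gives perfect privacy with MSE at most $2\,\mathrm I(W;X)\le2\ln m$. Without access to $W$, the worst case is $\min\{n,m-1\}$.

## 7 Conclusion

The worst-case MSE of perfect privacy for an attribute with $m$ values is governed by the $(m-1)$-dimensional spread of the keys. The correspondence is exact for binary attributes and for Gaussian keys, and holds in general within a logarithmic factor of optimal order.

These results concern the criterion of [1], with a known joint distribution, and do not address reidentification. The best constant in Theorem 3 lies between 1 and 4 and remains open.

## Appendix A: Fundamental Properties

### A.1 Lower Bounds

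Let $F:\mathbb R^n\to\mathbb R^k$ be bounded and 1-Lipschitz, with $\mathrm EF(X)=0$ and $v=\operatorname{Var}F(X)>0$. By projecting onto large balls and recentering, we can make $v$ arbitrarily close to $s_k$.

Take the vertices $a_1,\dots,a_m\in\mathbb R^k$ of a regular simplex with $\sum_wa_w=0$ and $\frac1m\sum_wa_wa_w^{\mathrm T}=I$. For small $\epsilon>0$, define a uniformly distributed $W$ by

$$p(w|x)=\tfrac1m\big(1+\epsilon\langle a_w,F(x)\rangle\big).$$

Consider a rule with MSE at most $\mathcal D$, and put $Z=\mathrm E[F(X)\mid\hat X]$. Then

$$v-\mathrm E\|Z\|^2=\mathrm E\|F(X)-Z\|^2\le\mathrm E\|F(X)-F(\hat X)\|^2\le\mathcal D.$$

We have $p(w|\hat X)=\frac1m(1+\epsilon\langle a_w,Z\rangle)$ and $(1+t)\ln(1+t)-t=\frac12t^2(1+O(t))$. Therefore

$$\mathrm I(W;\hat X)=\tfrac12\epsilon^2\,\mathrm E\|Z\|^2\,(1+O(\epsilon)),$$

uniformly over all rules, including $\hat X=X$. It follows that $\mathcal D_0(W,X)\ge v$ and

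$$\frac{\mathcal R(\mathcal D)}{\mathrm I(W;X)}\ge(1-O(\epsilon))\left(1-\frac{\mathcal D}v\right)_+.$$

Letting $\epsilon\to0$ and then $v\to s_k$ proves the lower bounds in Theorem 1 and Corollary 6. ■

### A.2 Reduction to Finite Alphabets

We quantize first, as in [19]. Let $X'$ be a finite-valued function of $X$ with $\mathrm E\|X-X'\|^2\le\epsilon^2$. A perfectly private rule on $X'$ is a perfectly private rule on $X$. The triangle inequality in $L^2$ gives

$$\sqrt{\mathcal D_0(W,X)}\le\sqrt{\mathcal D_0(W,X')}+\epsilon,\qquad\sqrt{s_j(X')}\le\sqrt{s_j(X)}+\epsilon$$

for every $j$. It thus suffices to prove the upper bounds of Theorems 1 and 3 when $X$ has finite support $\mathcal X$. We assume this in Section A.3 and Appendix B.

### A.3 Binary Attributes

Let $m=2$, so that $f$ is scalar. The measures $p(x)f(x)_+$ and $p(x)f(x)_-$ have equal mass. By Kantorovich-Rubinstein duality, they have a coupling $\pi$, and there is a 1-Lipschitz function $u$, such that $u(x)-u(x')=\|x-x'\|$ whenever $\pi(x,x')>0$.

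Define an index $Q$, generated from $X$ alone. If $f(X)=0$, set $Q=X$. For each pair $q=(x,x')$ with $\pi(q)>0$, set

$$\Pr\{X=x,Q=q\}=\frac{\pi(q)}{f(x)},\qquad\Pr\{X=x',Q=q\}=\frac{\pi(q)}{|f(x')|}.$$

The marginal of $X$ is correct and $\mathrm E[f(X)\mid Q]=0$. Hence $\hat X=\mathrm E[X\mid Q]$ is perfectly private. Given $Q$, the r.v. $X$ takes at most two values, and $u$ preserves their distance. Thus

$$\mathrm E\|X-\hat X\|^2=\mathrm E\operatorname{Var}(u(X)\mid Q)\le\operatorname{Var}u(X)\le s_1.\qquad■$$

## Appendix B: Upper Bounds for Arbitrary Keys

### B.1 The Dual Problem

For a map $h:\mathcal X\to\mathbb R^k$ and a distribution $\nu$ on $\mathcal X$, write $h(\nu)=\sum_y\nu(y)h(y)$. Let $K$ be the convex hull of $h(\mathcal X)$. For $z\in\mathbb R^n$ and $c\in K$, define

$$G(z,c)=\min_{\nu:\,h(\nu)=c}\sum_y\nu(y)\|z-y\|^2,\qquad\bar G(c)=\mathrm E\,G(X,c).$$

As functions of $c$, both are bounded, convex and lower semicontinuous. By Minkowski's inequality, $\sqrt{G(\cdot,c)}$ is 1-Lipschitz.

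**Lemma 7:** For every $W$, there is an $h$ such that $\mathcal D_0(W,X)\le\bar G(c)$ for all $c\in K$.

*Proof:* Minimize the MSE over transition matrices on $\mathcal X$, subject to $\sum_xp(x)p(y|x)f(x)=0$ for each $y$, which is (3). This linear program is feasible, since a constant output satisfies the constraints. By duality, there are multipliers $h(y)\in\mathbb R^k$ for which its value is

$$\mathrm E\min_{y\in\mathcal X}\big(\|X-y\|^2+\langle f(X),h(y)\rangle\big).$$

A minimum is at most any average, so the integrand is at most $G(X,c)+\langle f(X),c\rangle$. The last term has mean zero. ■

We now fix an arbitrary $h$ and look for a $c$ with small $\bar G(c)$. The main device is to add a squared bias to the cost, which makes it strongly convex in the mean $b(\nu)=\sum_y\nu(y)y$. Put

$$\begin{aligned}C(z,\nu)&=\sum_y\nu(y)\|z-y\|^2+\|z-b(\nu)\|^2\\&=2\|z\|^2-4\langle z,b(\nu)\rangle+\sum_y\nu(y)\|y\|^2+\|b(\nu)\|^2.\end{aligned} \tag{4}$$

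For a nonempty compact convex set $S$ of distributions, let $V_S(z)=\min_{\nu\in S}C(z,\nu)$. If $\nu^*$ attains this minimum, first-order optimality in (4) gives

$$C(z,\nu)\ge V_S(z)+\|b(\nu)-b(\nu^*)\|^2\qquad(\nu\in S). \tag{5}$$

### B.2 The Linear Bound

**Lemma 8:** If $T\subseteq S$ are nonempty, compact and convex, then $\sqrt{V_T-V_S}$ is 2-Lipschitz on $\mathbb R^n$.

*Proof:* Let $b_T$ and $b_S$ be the means of minimizers at $z$, and let $\Delta=V_T(z)-V_S(z)$. By (5), $\|b_T-b_S\|^2\le\Delta$. For $\delta\in\mathbb R^n$, put $\gamma=2\|z+\delta\|^2-2\|z\|^2$. By (4),

$$V_T(z+\delta)\le V_T(z)-4\langle\delta,b_T\rangle+\gamma.$$

For $\nu\in S$ with mean $b$, (4) and (5) give

$$\begin{aligned}C(z+\delta,\nu)&\ge V_S(z)+\|b-b_S\|^2-4\langle\delta,b\rangle+\gamma\\&\ge V_S(z)-4\|\delta\|^2-4\langle\delta,b_S\rangle+\gamma.\end{aligned}$$

Minimizing over $\nu$ and subtracting,

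$$(V_T-V_S)(z+\delta)\le\Delta+4\|\delta\|\sqrt\Delta+4\|\delta\|^2=\big(\sqrt\Delta+2\|\delta\|\big)^2.\qquad■$$

**Lemma 9:** For every nonempty compact convex $S$, there is $c\in h(S)$ with $\bar G(c)\le\mathrm EV_S(X)+4ks_1$.

*Proof:* Let $[t_0,t_1]$ be the range of the first coordinate $h_1(\nu)$ over $S$. For $t$ in this interval, let $S_t^-$, $S_t$ and $S_t^+$ be the subsets of $S$ on which $h_1(\nu)\le t$, $h_1(\nu)=t$ and $h_1(\nu)\ge t$, respectively. Define

$$u_t=\sqrt{V_{S_t^-}-V_S}-\sqrt{V_{S_t^+}-V_S}.$$

At each point at least one of the two terms vanishes, because $S=S_t^-\cup S_t^+$. By Lemma 8, $u_t$ is therefore 2-Lipschitz on each of the sets $\{u_t\ge0\}$ and $\{u_t\le0\}$. A segment joining points of opposite sign contains a zero, so $u_t$ is 2-Lipschitz on $\mathbb R^n$.

Some mixture of a minimizer over $S_t^-$ and a minimizer over $S_t^+$ lies in $S_t$. By convexity of $C(z,\cdot)$,

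$$V_{S_t}\le\max\{V_{S_t^-},V_{S_t^+}\}=V_S+u_t^2.$$

For fixed $z$, the functions $t\mapsto V_{S_t^\pm}(z)$ are finite and convex, and they are lower semicontinuous by compactness. Hence they are continuous on $[t_0,t_1]$. Since $u_{t_0}\ge0\ge u_{t_1}$, some $t$ has $\mathrm Eu_t(X)=0$. For this $t$,

$$\mathrm EV_{S_t}(X)\le\mathrm EV_S(X)+\operatorname{Var}u_t(X)\le\mathrm EV_S(X)+4s_1.$$

Replace $S$ by $S_t$ and repeat with $h_2,\dots,h_k$. On the final set $T$, the map $h$ has a constant value $c$, and $G(\cdot,c)\le V_T$. ■

*Proof of Theorem 3:* Let $S$ contain all distributions on $\mathcal X$. Then $V_S$ vanishes on $\mathcal X$, and Lemmas 7 and 9 give the result. ■

### B.3 The Logarithmic Bound

We now complete the proof of Theorem 1. The constraint $h(\nu)=c$ is replaced by a quadratic penalty. Multiplying the weight of the penalty by $e$ will cost at most $s_k$, and in suitable coordinates only a polynomial range of weights is needed.

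*Proof:* By Lemma 7, it suffices to find $c^*\in K$ with $\bar G(c^*)\le15(2+\ln m)s_k$. If $K$ is a point, then $\bar G=0$. Otherwise we may assume that $K$ has nonempty interior, since passing to its affine hull can only decrease $k$ and the asserted bound. Invertible affine transformations of $h$ do not change $\min\bar G$.

*Step 1: Choice of coordinates.* Let

$$L=\{c\in K:\bar G(c)\le13ks_1\}.$$

This set is compact and convex. It has nonempty interior, because $\bar G$ is bounded and convex and its minimum is at most $4ks_1$.

Take a simplex of maximal volume in $L$, and choose coordinates in which its vertices are $e_0=0,e_1,\dots,e_k$. Replacing $e_i$, for $i\ge1$, by a point $c$ multiplies the volume by $|c_i|$. Hence $L\subseteq[-1,1]^k$.

Every closed half-space $H$ with $\Pr\{h(X)\in H\}\ge1/(4k)$ meets $L$. To see this, let $A=\{x\in\mathcal X:h(x)\in H\}$ and $S=\{\nu:h(\nu)\in H\}$. Point masses give $V_S(x)\le2\operatorname{dist}(x,A)^2$, so $\mathrm EV_S(X)\le8ks_1$ by (2). Lemma 9 then gives $c\in H$ with $\bar G(c)\le12ks_1$.

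Since $\mathcal X$ is finite, it follows that each of the $2k$ events $\{\pm h_i(X)>1\}$ has probability less than $1/(4k)$. Thus

$$A_0=\{x\in\mathcal X:h(x)\in[-1,1]^k\}$$

has probability at least $1/2$.

*Step 2: Raising the penalty.* For $\tau>0$, let

$$\Phi(\tau)=\min_{c\in\mathbb R^k,\ (\nu_x)_{x\in\mathcal X}}\mathrm E\big[C(X,\nu_X)+\tau\|h(\nu_X)-c\|^2\big].$$

Taking $c=0$ and sending each $x$ to a nearest point of $A_0$ gives $\Phi(\tau)\le4s_1+\tau k$, by (2). In particular, $\Phi(\tau_0)\le5s_1$ for $\tau_0=s_1/k$.

At a minimizer for $\Phi(\tau)$, we have $c=\mathrm Eh(\nu_X)\in K$, and each $\nu_x$ minimizes

$$J(x,\nu)=C(x,\nu)+\tau\|h(\nu)-c\|^2.$$

Keeping this $c$, choose a minimizer $\nu_z$ of $J(z,\cdot)$ for every other $z\in\mathbb R^n$ as well. Put

$$F(z)=\sqrt\tau\,\big(h(\nu_z)-c\big)\in\mathbb R^k.$$

We claim that $F$ is 1-Lipschitz. Given $z,z'$, let $\beta=b(\nu_{z'})-b(\nu_z)$. As in (5), first-order optimality shows that each of

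$$J(z,\nu_{z'})-J(z,\nu_z)\qquad\text{and}\qquad J(z',\nu_z)-J(z',\nu_{z'})$$

is at least $\|\beta\|^2+\|F(z')-F(z)\|^2$. By (4), their sum is $4\langle z'-z,\beta\rangle$. Therefore

$$\|F(z')-F(z)\|^2\le2\langle z'-z,\beta\rangle-\|\beta\|^2\le\|z'-z\|^2,$$

which proves the claim. Since $\mathrm EF(X)=0$,

$$\tau\,\mathrm E\|h(\nu_X)-c\|^2=\operatorname{Var}F(X)\le s_k. \tag{6}$$

Using the same $c$ and $\nu_x$ at a weight $\tau'>\tau$ gives $\Phi(\tau')\le\Phi(\tau)+(\tau'/\tau-1)s_k$. Summing over increasingly fine geometric subdivisions of $[\tau_0,\tau]$ yields

$$\Phi(\tau)\le5s_1+s_k\ln(\tau/\tau_0)\qquad(\tau\ge\tau_0). \tag{7}$$

*Step 3: Removing the residual.* The simplex of Step 1 contains the ball of radius $\rho=1/(m\sqrt k)$ about its centroid $o$. For $c'$ in that simplex, convexity gives

$$G(x,c')\le M(x):=\sum_{i=0}^kG(x,e_i),\qquad\text{where }\mathrm EM(X)\le13kms_1.$$

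Set $\epsilon=1/(13km)$ and $\tau=4s_k/(\epsilon\rho)^2$. Since $s_k\le ks_1$,

$$1\le\tau/\tau_0\le676\,k^5m^4\le e^7m^9.$$

Take a minimizer $c,(\nu_x)$ at this weight, and put $c^*=(1-\epsilon)c+\epsilon o\in K$. By (6) and Markov's inequality, the set

$$A_1=\{x\in\mathcal X:\|h(\nu_x)-c\|\le\epsilon\rho\}$$

has probability at least $3/4$. For $x\in A_1$, we can write $c^*=(1-\epsilon)h(\nu_x)+\epsilon c_x$, where

$$c_x=o-\frac{1-\epsilon}\epsilon\big(h(\nu_x)-c\big)$$

lies in the simplex. Hence $G(x,c^*)\le C(x,\nu_x)+\epsilon M(x)$ on $A_1$. By (7),

$$B:=\mathrm E\big[G(X,c^*)\,1_{A_1}(X)\big]\le\Phi(\tau)+s_1\le(13+9\ln m)s_k.$$

It remains to include the points outside $A_1$. The r.v. $g=\sqrt{G(X,c^*)}$ has variance at most $s_1$. The triangle inequality in $L^2$, restricted to $A_1$, gives $\sqrt{3/4}\;\mathrm Eg\le\sqrt B+\sqrt{s_1}$. Consequently,

$$\begin{aligned}\bar G(c^*)=(\mathrm Eg)^2+\operatorname{Var}g&\le\tfrac43\big(\sqrt B+\sqrt{s_1}\big)^2+s_1\\&\le\tfrac53B+\tfrac{23}3s_1\le(30+15\ln m)\,s_k.\qquad■\end{aligned}$$

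## Appendix C: Necessity of the Logarithm

We prove Theorem 2.

*Proof:* Let $\ell=8r$. Choose $a_1,\dots,a_\ell\in\mathbb F_2^r$ so that every nonzero $\xi\in\mathbb F_2^r$ has $\xi\cdot a_i=1$ for at least $\ell/4$ indices $i$. Such vectors exist, since by Hoeffding's inequality a random choice fails with probability at most $2^re^{-r}<1$. They span $\mathbb F_2^r$.

Let $W$ be uniform on $\mathbb F_2^r$. Given $W$, draw $N=(2k\ell)^2$ independent blocks, each uniform on

$$\Big\{v\in\{0,1\}^\ell:\sum_iv_ia_i=W\Big\}.$$

Let $X\in\mathbb R^{N\ell}$ be their concatenation, divided by $\sqrt N$.

*Perfect privacy is expensive.* Let $\hat X$ be independent of $W$, and let $(W',X')$ be a conditionally independent copy of $(W,X)$ given $\hat X$. Then $W+W'$ is uniform. Moreover, $\|X-X'\|^2$ is at least the smallest number of vectors $a_i$ that sum to $W+W'$.

The number of sums of at most $r/16=\ell/128$ such vectors is at most $2^{\ell H_2(1/128)}\le2^{0.53r}$, where $H_2$ is the binary entropy. Since $2^{-0.47r}<3/4$, we have $\|X-X'\|^2\ge r/16$ with probability at least $1/4$. Thus

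$$\mathrm E\|X-\hat X\|^2\ge\mathrm E\operatorname{Var}(X\mid\hat X)=\tfrac12\mathrm E\|X-X'\|^2\ge r/128.$$

*The spread is small.* Let $F$ be 1-Lipschitz into $\mathbb R^k$, and put $\bar F(w)=\mathrm E[F(X)\mid W=w]$. Flipping bit $i$ of every block moves $X$ by distance 1, and carries its law given $w$ to its law given $w+a_i$. Hence $\|\bar F(w)-\bar F(w+a_i)\|\le1$. If $\phi_\xi$ are the Fourier coefficients of $\bar F$, Parseval's identity gives

$$1\ge\frac1\ell\sum_i\mathrm E\|\bar F(W)-\bar F(W+a_i)\|^2=\sum_{\xi\ne0}\frac{4\,\#\{i:\xi\cdot a_i=1\}}\ell\,\|\phi_\xi\|^2\ge\operatorname{Var}\bar F(W).$$

Now condition on $W=w$. Let $\varphi$ be a coordinate of $F$, with conditional median $t$. Let $T$ be the least number of blocks that must be replaced by other admissible blocks to reach $\{\varphi\le t\}$.

Changing one block changes $T$ by at most 1, so $\operatorname{Var}T\le N/2$ by the Efron-Stein inequality. Since $T=0$ with probability at least $1/2$, the argument for (2) gives $\mathrm ET^2\le N$. Also $(\varphi(X)-t)_+^2\le\ell T/N$. Treating the lower tail in the same way, we obtain $\operatorname{Var}(\varphi(X)\mid W=w)\le2\ell/\sqrt N$.

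Altogether, $s_k\le1+2k\ell/\sqrt N=2$, while $\mathcal D_m^*\ge r/128$. ■

## Appendix D: The Gaussian Case

We prove Theorem 4, using two known facts:

- Conditioning a Gaussian vector on a convex set of positive probability does not increase its covariance matrix in the semidefinite order. This follows from the Brascamp-Lieb inequality [20].
- A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [21, Lemma 5.5]. A r.v. $Z$ with that density therefore has $\mathrm E|Z-t|\ge\sigma/4$ for every $t$.

*Proof:* We already know that $\Lambda_k\le s_k\le\mathcal D_m^*$. If $k\ge n$, the constant output $\mathrm EX$ has MSE $\Lambda_k$. Assume then that $k<n$.

Call a convex set $A$ of positive probability *balanced* if $\mathrm E[f(X)\mid X\in A]=0$. The whole space is balanced. Given a balanced $A$, let $\Sigma_A$ be the conditional covariance. By the first fact,

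$$\lambda_{k+1}(\Sigma_A)\ge\frac{\operatorname{tr}\Sigma_A-\Lambda_k}{n-k}. \tag{8}$$

For a unit vector $\theta$ in the span of the first $k+1$ eigenvectors of $\Sigma_A$, let $t(\theta)$ be the conditional median of $\langle\theta,X\rangle$. This r.v. has a log-concave conditional density, so the median is unique and depends continuously on $\theta$. The map

$$\theta\mapsto\mathrm E\big[f(X)\,1\{\langle\theta,X\rangle>t(\theta)\}\mid X\in A\big]$$

is continuous from a $k$-sphere to $\mathbb R^k$. It is odd because $A$ is balanced. By the Borsuk-Ulam theorem, it vanishes at some $\theta$. The corresponding hyperplane cuts $A$ into two equiprobable balanced sets.

Write $Z=\langle\theta,X\rangle$, conditioned on $A$. The means of $Z$ on the two halves differ by $2\,\mathrm E|Z-t(\theta)|$. The cut therefore reduces the conditional MSE of centroid reconstruction by at least

$$\big(\mathrm E|Z-t(\theta)|\big)^2\ge\frac{\operatorname{Var}Z}{16}\ge\frac{\lambda_{k+1}(\Sigma_A)}{16}.$$

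Cut every cell in this way for $j$ rounds. The resulting quantizer has $2^j$ equiprobable convex cells and is perfectly private by (3). By (8), its MSE $d_j$ satisfies

$$d_{j+1}-\Lambda_k\le\left(1-\frac1{16(n-k)}\right)(d_j-\Lambda_k),\qquad d_0=\operatorname{tr}\Sigma_X.$$

This gives the stated bound, and letting $j\to\infty$ gives $\mathcal D_m^*\le\Lambda_k$. ■
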